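# Selecting Options by Comparison: Tight Guarantees for Local Policies in Discounted TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules that select among pre-trained options often use the option values only to sort them or to test them against a cutoff. We ask how much such rules can guarantee in the Reward Discounted Traveling Salesman Problem with $n$ collectible rewards. If a local policy sees only the ranking of the values, its best worst-case fraction of the optimal return is $\Theta(n^{-2/3})$. If it may also test the values against $q$ thresholds of its choice, the fraction is $n^{-(q+2)/(2q+3)+o(1)}$. One threshold therefore gives $n^{-3/5-o(1)}$, a polynomial improvement over the best published guarantee for local policies. We also show that the rankings are worth exactly one threshold, and that the policy's entire history is worth at most one.

## 1 Introduction

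People find it easier to say which of two places is nearer than to say how far away either of them is. A visitor to a city can order the sights by proximity and can tell which are within walking distance. Often the whole day is planned on no more than this.

Hierarchical Reinforcement Learning (RL) agents often act on similar information. In reward decomposition, one option (Sutton et al., 1999) is trained for each component of the reward, and a fixed rule selects among the options. A common rule picks the option of largest value (Humphrys, 1996; Barreto et al., 2017), so it depends only on the order of the values.

Zahavy et al. (2018; 2020) analyzed selection rules in deterministic MDPs with $n$ collectible rewards. There the task becomes the Reward Discounted Traveling Salesman Problem (RD-TSP). They studied *local* policies, which see the option values at the current state only. The greedy Nearest Neighbor (NN) policy collects a $1/n$ fraction of the optimal return OPT, and no stochastic local policy guarantees more than $O(n^{-1/2})$. They gave three stochastic policies between these bounds:

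- NN after a random first step (R-NN) guarantees $\Omega(\log n/n)$.
- NN with Random Ascent (NN-RA) guarantees $\Omega(n^{-3/4}/\log n)$.
- NN with Randomized Depth First Search (NN-RDFS) guarantees $\Omega(n^{-2/3}/\log^2 n)$.

None of these policies does arithmetic on the values. NN, R-NN and NN-RA only sort them, and NN-RDFS also tests them against a single threshold. This suggests a question that appears not to have been asked: *how much can a policy gain by comparing option values, and what is each threshold worth?*

**Our results:** For every fixed number of thresholds we determine the exponent $\beta$ for which the best guarantee is $n^{-\beta+o(1)}\,\mathrm{OPT}$.

| Number of thresholds | $0$ | $1$ | $2$ | $q$ |
|---|---|---|---|---|
| With rankings | $2/3$ | $3/5$ | $4/7$ | $\frac{q+2}{2q+3}$ |
| Without rankings ($q\ge1$) | – | $2/3$ | $3/5$ | $\frac{q+1}{2q+1}$ |

With rankings alone our bounds match up to a constant, and NN-RA turns out to be optimal. It remains optimal among planners that are given the rankings at all states in advance. For $q\ge1$ the bounds match up to a factor $2^{O(\sqrt{\log n})}$, using a policy that we call Nested Sampling. With the same access to values as NN-RDFS, it improves the exponent from $2/3$ to $3/5$.

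Finally, with one extra threshold, each exponent in the first row is attained by a policy that uses no history. This policy does not even know which rewards it has collected. Such policies therefore guarantee $n^{-1/2-\varepsilon}\,\mathrm{OPT}$ for every fixed $\varepsilon>0$ and large $n$.

## 2 Problem formulation

We follow Zahavy et al. (2018). Option $o_u$ takes the agent to reward $u$ along a shortest path in an undirected graph, and its value at state $x$ is $V_u(x)=\gamma^{d(x,u)}$. We measure length in units of $\log_{1/\gamma}2$, so that $V_u(x)=2^{-d(x,u)}$. We write $\log$ for $\log_2$.

**Definition 1 (RD-TSP).** An instance is a metric $d$ on a start state $s_0$ and a set $R$ of $n$ rewards. The return of a route from $s_0$ is $\sum_{u\in R}2^{-T_u}$, where $T_u\in[0,\infty]$ is the distance traveled until the first visit to $u$. OPT is the largest possible return.

A local policy knows $n$, its current state $x$, its history and the values $\{V_u(x)\}_{u\in R}$. The names of the states carry no information about distances. The policy may select any option, including one whose reward was already collected. We use the name of a policy also for its expected return.

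**Definition 2 (Threshold policy).** A *$q$-threshold policy* is a stochastic local policy that accesses the values at its current state $x$ only by

1. comparing $V_u(x)$ with $V_v(x)$, or
2. comparing $V_u(x)$ with a number $c$,

and that uses at most $q$ distinct numbers $c$ in any run. It is *unranked* if it makes comparisons of the first kind only at $s_0$.

The policy may make any number of comparisons and remember all the answers. It may choose its thresholds randomly and adaptively. It does not observe elapsed time, since timing an option amounts to reading its value. NN, R-NN and NN-RA are $0$-threshold policies, and NN-RDFS is a $1$-threshold policy.

We describe a threshold $c$ by the distance $\theta=-\log c$. It lets the policy identify the ball
$$B(x,\theta)=\{u\in R: d(x,u)\le\theta\}.$$

**Definition 3 (History-free policy).** A policy is *history-free* if it draws a rule before the run, independently of the metric, and applies it at every step. The rule maps the current state and the comparisons made there to a distribution over options.

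## 3 Comparison-based heuristics

For a policy A, let NN-A run NN or A, each with probability $1/2$. The proofs of Theorems 3, 4 and 6 are in the supplementary material.

### 3.1 NN-RA performance

All our positive results start from one decomposition of OPT. Call a reward $u$ *$k$-dense* if $|B(u,r)|\ge kr$ for every $0<r\le1$. Let
$$W_k=\sum_{u\ k\text{-dense}}V_u(s_0),\qquad \Delta=\min_{u\in R}d(s_0,u).$$

**Lemma 1.** *For every $k\ge1$ we have $\mathrm{OPT}\le 6k\,2^{-\Delta}+W_k$. Consequently, if $\mathrm A\ge W_k/\rho$, then*
$$\frac{\text{NN-A}}{\mathrm{OPT}}\ge\frac1{2\max\{6k,\rho\}}.$$

*Proof.* We use the covering argument behind the Hardy–Littlewood maximal inequality. Let $t_u$ be the time at which an optimal route collects $u$. Then $t_u\ge d(s_0,u)\ge\Delta$ and $d(u,v)\le|t_u-t_v|$. In particular, the dense rewards contribute at most $W_k$.

For every other reward $u$, choose $r_u\in(0,1]$ with $|B(u,r_u)|<kr_u$. Fewer than $kr_u$ rewards are collected during the interval $J_u=[t_u-r_u,t_u+r_u]$.

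For an integer $j\ge0$, let $U_j$ be the set of non-dense rewards with $t_u\in[\Delta+j,\Delta+j+1)$. Take a minimal subfamily of $\{J_u:u\in U_j\}$ with the same union. No point lies in three of its intervals, and all of them lie in an interval of length $3$. Their radii therefore sum to at most $3$, so $|U_j|\le3k$. The non-dense rewards contribute at most $\sum_j3k\,2^{-\Delta-j}=6k\,2^{-\Delta}$.

The second claim follows because the first step of NN earns $2^{-\Delta}$. ∎

The policy RA visits a uniformly random reward $s_1$. It then visits the others, $s_2,s_3,\dots$, in increasing distance from $s_1$.

**Theorem 1 (NN-RA Performance).** *For every instance with $n$ rewards,*
$$\frac{\text{NN-RA}}{\mathrm{OPT}}\ge\frac{1}{48\,n^{2/3}}.$$
*If $\mathrm{OPT}=\Omega(n)$, the ratio is $\Omega(n^{-1/2})$.*

*Proof.* Let $m\ge1$ be an integer and $k=m^2$. If $s_1$ is $k$-dense, then $d(s_1,s_j)\le j/k$ for all $j\le m$. The route $s_1,\dots,s_m$ then has length at most $\sum_{j=2}^m(2j-1)/k<1$, and earns at least $mV_{s_1}(s_0)/2$. Hence
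$$\mathrm{RA}\ge \frac{m}{2n}W_k .$$
For the first claim, take $m=\lceil n^{1/3}\rceil$. Then $6k\le24n^{2/3}$ and $2n/m\le2n^{2/3}$, and Lemma 1 applies.

If $\mathrm{OPT}\ge\alpha n$, take $m=\lfloor\sqrt{\alpha n/12}\rfloor$. Lemma 1 gives $W_k\ge\mathrm{OPT}/2$, and the second claim follows. ∎

In both cases NN-RA exceeds the guarantee that Zahavy et al. proved for the more elaborate NN-RDFS.

### 3.2 Impossibility Results

#### 3.2.1 Policies with Rankings

Zahavy et al. obtain their $O(n^{-1/2})$ bound by hiding a clique among isolated rewards. We hide a hierarchy of clusters instead. Rankings reveal the hierarchy, but they do not reveal which clusters are cheap to traverse. Learning that takes one threshold per level.

**Theorem 2 (Impossibility for Threshold Policies).** *Let $q\ge0$, $h=q+2$ and $n\ge4^{2h-1}$. For every $q$-threshold policy $\pi$ there is an instance with $n$ rewards on which*
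$$\frac{\pi}{\mathrm{OPT}}\le 10h\,8^h\,n^{-\frac{h}{2h-1}}.$$

*Proof.* Let $\kappa=\lfloor n^{1/(2h-1)}\rfloor\ge4$ and $k=\kappa^h$, so that $k\kappa^{h-1}\le n$. Put
$$a_\ell=\kappa^{\ell-1-h},\qquad b_\ell=a_{\ell+1}/2.$$
Then $a_1<b_1<a_2<\dots<b_{h-1}<a_h=1/\kappa$.

We build a random instance. Take a complete $\kappa$-ary tree with leaves at level $0$ and root at level $h$. Assign $k$ distinct rewards to the leaves uniformly at random. These rewards form the *town*, and the others are *isolated*.

Each node at a level $1\le\ell\le h-1$ tosses an independent fair coin. It is *cheap*, with length $a_\ell$, or *expensive*, with length $b_\ell$. The root is cheap, with length $a_h$. The distance between two town rewards is the length of their lowest common ancestor. All other distances between distinct states are $1$.

This is an ultrametric. Multiplying it by $2k$ gives integer lengths, with discount factor $\gamma=2^{-1/(2k)}$.

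**Step 1: the optimum.** Visit, from left to right, the leaves all of whose ancestors are cheap. Their expected number is $k2^{-(h-1)}$. Each move whose lowest common ancestor is at level $\ell$ enters a new subtree of level $\ell-1$. There are at most $\kappa^{h-\ell+1}=1/a_\ell$ such moves, each of length $a_\ell$. The route thus has length at most $1+h$, and
$$\mathbb E[\mathrm{OPT}]\ge k/4^h.$$

**Step 2: a level without a threshold.** As in Yao's principle (Yao, 1977), fix the random bits of $\pi$. For $1\le\ell\le h-1$, let $I_\ell=[a_\ell,b_\ell]$. Let $\pi_\ell$ follow $\pi$, but halt just before it first uses a threshold in $I_\ell$. We show that $\pi_\ell$ earns at most $10$ from the town in expectation.

Condition on everything except the coins at level $\ell$. The ranking at any state, including its ties, does not depend on the coins. A threshold outside $I_\ell$ compares in the same way with $a_\ell$ and with $b_\ell$. Hence the sequence of states visited by $\pi_\ell$ is now fixed. So is the time $\tau$ at which it first reaches the town, with $\tau=\infty$ if it never does.

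Call the subtrees of level $\ell-1$ *blocks*, and list the visited blocks $Q_1,Q_2,\dots$ in order of first entry. If a block has an expensive parent, any move that enters it from outside has length at least $b_\ell$.

Fix $t$, and let $w_v$ be the number of blocks among $Q_2,\dots,Q_t$ with parent $v$. Then $\sum_vw_v=t-1$ and $b_\ell w_v\le b_{h-1}\kappa=1/2$. The time $T_t$ of first entry into $Q_t$ is at least $\tau+b_\ell\sum_{v\text{ expensive}}w_v$. Since $2^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E\big[2^{-T_t}\big]\le2^{-\tau}\prod_v\frac{1+2^{-b_\ell w_v}}2\le2^{-\tau}e^{-b_\ell(t-1)/4}.$$
A block holds $\kappa^{\ell-1}$ rewards. Summing over $t$, the conditional expected return from the town is at most
$$2^{-\tau}\kappa^{\ell-1}\Big(1+\frac4{b_\ell}\Big)\le10\,\kappa^{h-1}2^{-\tau}.\tag{1}$$

Until it reaches the town, $\pi_\ell$ acts as it would if all distances were $1$. Let $u_1,u_2,\dots$ be the distinct rewards it would visit in that case. Each is in the town with probability $k/n$. If $u_j$ is the first one in the town, then $\tau\ge j$. Thus $\mathbb E[2^{-\tau}]\le k/n$, and (1) has expectation at most $10$.

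**Step 3: conclusion.** The $q+1$ intervals $I_1,\dots,I_{h-1}$ are disjoint. On every instance, therefore, the run of $\pi$ coincides with the run of some $\pi_\ell$. So $\pi$ earns at most $10(h-1)$ from the town in expectation.

Every move to a new isolated reward has length $1$, so the isolated rewards add at most $\sum_{j\ge1}2^{-j}=1$. Averaging over the random bits gives $\mathbb E[\pi]\le10h$. By Step 1, some instance has $\pi/\mathrm{OPT}\le10h\,4^h/k$. Finally, $k\ge2^{-h}n^{h/(2h-1)}$. ∎

#### 3.2.2 Unranked Policies and Planners

Without rankings, a policy also needs a threshold to tell the rest of the town from the isolated rewards.

**Theorem 3 (Impossibility for Unranked Policies).** *For unranked $q$-threshold policies with $q\ge1$, Theorem 2 holds with $h=q+1$.*

When only rankings are available, locality causes no further loss.

**Theorem 4 (Impossibility for Ordinal Planners).** *Consider a randomized algorithm that outputs a route, and whose only input is the ranking of the options at every state. For every $n\ge64$ there is an instance on which it earns $O(n^{-2/3})\,\mathrm{OPT}$.*

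### 3.3 NN with Nested Sampling (NS)

NS searches at $h-1$ geometrically spaced scales. For $n\ge2$ and $h\ge2$, put
$$\kappa=\lceil n^{1/(2h-1)}\rceil,\qquad k=\kappa^h,\qquad Z=\lceil\sqrt{\log n}\,\rceil.\tag{2}$$

> **Algorithm 1: Nested Sampling**
>
> 1. Draw $z$ uniformly from $\{0,\dots,Z-1\}$. Set $\theta_i=2^{-z}\kappa^{i-h}$ for $1\le i\le h-1$.
> 2. Visit a uniformly random reward $s_1$.
> 3. *Unranked version:* run Explore$(s_1,h-1)$.
> 4. *Ranked version:* draw $e$ uniformly from $\{0,\dots,\lceil\log n\rceil\}$. Let $S$ be the $\min\{2^e,n\}$ rewards nearest to $s_1$, counting $s_1$ itself. Draw $\kappa$ independent uniform samples from $S$. For each sample $y$, in increasing distance from $s_1$, go to $y$, run Explore$(y,h-2)$, and return to $s_1$.
>
> **Explore$(x,i)$:** If $i=0$, do nothing. Otherwise repeat $\kappa$ times: go to a uniformly random $y\in B(x,\theta_i)$, run Explore$(y,i-1)$, and return to $x$.

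The unranked version uses $h-1$ thresholds. The ranked version uses $h-2$, because it guesses the size of $B(s_1,\theta_{h-1})$. The guess may overshoot and include very distant rewards. Sorting the samples, as RA does, ensures that these are visited after the useful ones.

**Theorem 5 (NN-NS Performance).** *For every instance with $n\ge 2$ rewards, both versions satisfy*
$$\frac{\text{NN-NS}}{\mathrm{OPT}}\ge n^{-\frac h{2h-1}}\,2^{-O(h\sqrt{\log n})}.$$

Taking $h=q+2$ in the ranked version matches Theorem 2. Taking $h=q+1$ in the unranked version matches Theorem 3.

The proof fixes a dense reward $u$ and bounds the probability that NS finds it. Other rewards near $u$ make it harder to sample, but they also provide more places from which to reach it. The two effects cancel when the balls around $u$ grow slowly, and the random shift $z$ ensures slow growth.

**Lemma 2.** *For every reward $u$, radius $r>0$ and integer $w\ge1$,*
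$$\mathbb E_z\left[\log\frac{|B(u,2^{w-z}r)|}{|B(u,2^{-z}r)|}\right]\le w\sqrt{\log n}.$$

*Proof.* The function $g(j)=\log|B(u,2^jr)|$ is nondecreasing, with values in $[0,\log n]$. The sum $\sum_z\big(g(w-z)-g(-z)\big)$ counts each increment of $g$ at most $w$ times, so it is at most $w\log n$. Divide by $Z$. ∎

*Proof of Theorem 5.* **Step 1: length.** We have $\theta_i=\kappa\theta_{i-1}$, so by induction Explore$(x,i)$ travels at most
$$\kappa\big(2\theta_i+2(i-1)\theta_i\big)=2i\kappa\theta_i.$$
For $i=h-1$ this is at most $2(h-1)$. In the ranked version, the samples in $B(s_1,\theta_{h-1})$ come first. They are completed within the same distance, and we ignore all later samples.

**Step 2: finding a dense reward.** Fix $z$ and a $k$-dense reward $u$. Let $A_0=\{u\}$, and for $1\le i\le h-1$ let
$$A_i=B(u,\theta_i/2),\qquad N_i=|B(u,2\theta_i)|,\qquad K_i=N_i/|A_i|\ge1.$$
Density gives $|A_i|\ge k\theta_i/2\ge\kappa^i2^{-Z}$. For every $x\in A_i$,
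$$A_{i-1}\subseteq B(x,\theta_i)\subseteq B(u,2\theta_i).$$

Let $p_0=1$. Let $p_i$ be the minimum, over $x\in A_i$, of the probability that Explore$(x,i)$ visits $u$.

In the ranked version, define $p_{h-1}$ using line 4 with $s_1=x$. Here we condition on the correct guess $e$, namely the smallest one with $2^e\ge|B(x,\theta_{h-1})|$. For this guess, $B(x,\theta_{h-1})\subseteq S$ and $|S|\le2N_{h-1}$.

Put $\mu_i=|A_i|p_i$. In both versions there are $\kappa$ independent trials at level $i$. Each samples a reward of $A_{i-1}$ and then finds $u$ with probability at least $\mu_{i-1}/(2N_i)$. We use the inequality
$$1-(1-y)^\kappa\ge\tfrac12\min\{1,\kappa y\}\qquad(0\le y\le1).\tag{3}$$
It gives $\mu_i\ge\frac14\min\{|A_i|,\ \kappa\mu_{i-1}/K_i\}$. Since $\mu_0=1$, induction yields
$$\mu_i\ge\frac{\kappa^i}{2^Z\,4^i\,K_1\cdots K_i}.$$

The first reward lies in $A_{h-1}$ with probability $|A_{h-1}|/n$. Given the first reward, the guess is correct with probability at least $1/(\log n+2)$. By Step 1, $u$ is collected by time $d(s_0,u)+2h$ with probability at least
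$$\frac{\mu_{h-1}}{n(\log n+2)}.$$

**Step 3: averaging over the shift.** Lemma 2 with $w=2$ and Jensen's inequality give
$$\mathbb E_z\big[(K_1\cdots K_{h-1})^{-1}\big]\ge2^{-2h\sqrt{\log n}}.$$
Summing over the dense rewards,
$$\mathrm{NS}\ge W_k\,\frac{\kappa^{h-1}}n\,2^{-O(h\sqrt{\log n})}.$$
We have $n/\kappa^{h-1}\le n^{h/(2h-1)}$ and $k\le2^hn^{h/(2h-1)}$, so Lemma 1 completes the proof. ∎

### 3.4 NN with a Typed Walk (TW)

NS keeps a stack of places to return to, and a counter for each of them. Both can be removed. We give every reward a random *type* before the run. The policy returns to the nearest reward of the next type, and coin tosses replace the counters.

Keep the parameters (2), and let $\lambda=\lceil5\ln n\rceil$ and $\Lambda=(4\lambda)^h$.

> **Algorithm 2: Typed Walk**
>
> *Before the run:*
> 1. Draw $z$ uniformly from $\{0,\dots,Z-1\}$. Set $\theta_i=2^{-z}\kappa^{i-h}/\Lambda$ for $1\le i\le h-1$.
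> 2. For $1\le i\le h-2$, draw $e_i$ uniformly from $\{0,\dots,\lceil\log n\rceil\}$ and set $\sigma_i=2^{-e_i}/(4h)$.
> 3. Give type $h-1$ to one uniformly random reward $s_1$. Independently, give each other reward type $i$ with probability $\sigma_i$, for $1\le i\le h-2$, and type $0$ otherwise.
>
> *The rule:* The *children* of a reward $x$ of type $i\ge1$ are the rewards of type $i-1$ in $B(x,\theta_i)$. Rewards of type $0$ have none. To *descend* is to go to a uniformly random child. To *ascend* from type $i$ is to go to the nearest reward of type $i+1$.
> - At $s_0$, go to $s_1$.
> - At $s_1$, descend, or stay if there is no child.
> - At any other reward, ascend if there is no child. Otherwise ascend with probability $1/\kappa$ and descend with probability $1-1/\kappa$.

An ascent is always possible when the rule calls for it, since the walk reaches each type by descending from the next one. In the mixture NN-TW we keep only the first step of NN, which is all that Lemma 1 uses. Thus NN-TW is a history-free $(h-1)$-threshold policy.

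**Theorem 6 (NN-TW Performance).** *For fixed $h\ge2$ and every instance with $n$ rewards,*
$$\frac{\text{NN-TW}}{\mathrm{OPT}}\ge n^{-\frac h{2h-1}-o(1)}.$$

Taking $h=q+2$, a history-free policy with $q+1$ thresholds attains the exponent of the best $q$-threshold policy with unlimited history.

## 4 Related work

**Option selection and RD-TSP.** The closest work is that of Zahavy et al. (2018; 2020). We take from them the model, the policy RA, the random first step, the mixture with NN, and the idea of hiding a valuable set among isolated rewards. Their impossibility results do not restrict how values are accessed. When the whole metric is known, RD-TSP has constant-factor approximations (Blum et al., 2007; Farbstein and Levin, 2016).

**Ordinal information.** The loss caused by knowing only rankings is called distortion in social choice (Procaccia and Rosenschein, 2006). It has also been studied for metric matching and clustering (Anshelevich and Sekar, 2016; Burkhardt et al., 2024). Trade-offs between distortion and the number of value queries or thresholds are known for voting (Amanatidis et al., 2020) and matching (Latifian and Voudouris, 2024). Geometrically spaced thresholds are a standard tool there. In our setting the agent must travel to a state to learn anything about it, so gathering information reduces the return.

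**Techniques.** Lemma 2 is a ball-growing argument of the kind used by Leighton and Rao (1999) and Fakcharoenphol et al. (2004). Sampling from balls at several scales appears in small-world routing (Kleinberg, 2000) and nearest-neighbor search (Karger and Ruhl, 2002). Moving to the nearest member of a sparser random sample is an idea from the distance oracles of Thorup and Zwick (2005).

## 5 Conclusions

We determined the optimal exponent for local policies that compare option values with each other and with any fixed number of thresholds. Sorting alone guarantees $\Theta(n^{-2/3})$ of the optimum. Each additional threshold gives a polynomial improvement, and no fixed number of thresholds reaches the exponent $1/2$.

Two questions remain open. We do not know whether the factor $2^{O(\sqrt{\log n})}$ is necessary for $q\ge1$. We also do not know whether history-free policies need their extra threshold. Our guarantees are worst-case and asymptotic, and we have not evaluated the new policies in simulation.

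# Supplementary material

## A Impossibility results

### A.1 Unranked Policies

*Proof of Theorem 3.* Use the random instance of Theorem 2 with $h=q+1\ge2$, and add the interval $I_h=[a_h,1]$. There are again $q+1$ disjoint intervals. Define $\pi_h$ in the same way as the other $\pi_\ell$. Steps 1 and 2 are unchanged. It suffices to show that $\pi_h$ earns at most $9$ from the town in expectation, since Step 3 then gives
$$\mathbb E[\pi]\le10(h-1)+9+1=10h.$$

Call the $\kappa$ subtrees of the root *districts*. When $\pi_h$ visits an isolated reward, tell it so. When it enters a district, reveal that district's rewards and lengths.

This information determines all the answers that $\pi_h$ receives. Indeed, from a town reward, every reward outside its district is at distance $a_h$ or $1$. The policy has no threshold that separates these distances, and it cannot compare them with each other. At $s_0$ all values tie.

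Call a reward *fresh* if it is unvisited and lies in no revealed district. Given the past, the unrevealed leaves are assigned uniformly to fresh rewards. Suppose that $j\le n/2$ isolated rewards have been visited and $c$ town rewards have been revealed. The next fresh reward visited is in the town with probability
$$\frac{k-c}{n-j-c}\le\frac k{n-j}\le\frac{2k}n\le\frac12,$$
where we used $n\ge k\kappa^{h-1}\ge4k$.

It follows that the expected number of new districts entered while exactly $j$ isolated rewards have been visited is at most $\sum_{t\ge1}(2k/n)^t\le4k/n$. Each of these districts yields at most $\kappa^{h-1}2^{-j}$ over the whole run. Summing over $j\le n/2$ gives at most $8k\kappa^{h-1}/n\le8$. Districts first entered later yield at most $k2^{-n/2}\le1$ in total. ∎

### A.2 Ordinal Planners

*Proof of Theorem 4.* Let $h=2$, $\kappa=\lfloor n^{1/3}\rfloor$ and $k=\kappa^2$. Form $\kappa$ disjoint copies of the tree from Theorem 2, with a fixed assignment of rewards to leaves.

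Choose one copy uniformly as the town, and give it random lengths as before. In every other copy, the nodes of level $1$ have length $1$ and the root has length $2$. All remaining distances between distinct states are $3$.

Every outcome is an ultrametric, and all outcomes have the same rankings. The planner's route is therefore independent of the outcome, and we fix it.

Rewards outside the town yield at most $1$, since each move to a new one has length at least $1$. The town is the $j$-th copy entered with probability at most $1/\kappa$. In that case its entry time satisfies $\tau\ge j$, so $\mathbb E[2^{-\tau}]\le1/\kappa$. The derivation of (1), with $\ell=1$, bounds the expected return from the town by $10\kappa\,\mathbb E[2^{-\tau}]\le10$.

The route from Step 1 of Theorem 2 now has length at most $5$, so $\mathbb E[\mathrm{OPT}]\ge k/64$. Some instance therefore has ratio at most $704/k=O(n^{-2/3})$. ∎

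## B NN-TW

*Proof of Theorem 6.* Fix $h$ and let $n$ be large. Note that $2^Z\Lambda=n^{o(1)}$.

**Step 1: phases and their lengths.** For $i\le h-2$, an *$i$-phase* begins when the walk descends to type $i$. It ends just before the walk next ascends from type $i$. A $0$-phase contains no moves. For $i\ge1$, an $i$-phase is a sequence of *rounds*, each consisting of a descent, an $(i-1)$-phase and an ascent. The first $\kappa$ rounds from $s_1$ form the single $(h-1)$-phase, and we ignore the walk after it.

Consider the *truncated walk*, in which a phase is forced to end once it has completed $\lambda\kappa$ rounds. It has at most $h(\lambda\kappa)^h$ phases. Each reaches the cutoff with probability at most $(1-1/\kappa)^{\lambda\kappa}\le n^{-5}$. Since $\kappa^h\le2^hn$, the two walks can be coupled to agree except with probability $n^{-2}$. We analyze the truncated walk.

Let $C_i$ be the largest possible length of an $i$-phase, so $C_0=0$. A round of an $i$-phase starts at a reward of type $i$, and its final ascent goes to the nearest such reward. That ascent is thus no longer than the rest of the round. Hence $C_i\le2\lambda\kappa(\theta_i+C_{i-1})$, and by induction
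$$C_i\le(4\lambda)^i\kappa\theta_i.$$
In particular $C_{h-1}\le1$. Moreover, each round of an $i$-phase has length at most
$$2(\theta_i+C_{i-1})\le4(4\lambda)^{i-1}\theta_i\le\Lambda\theta_i/2.\tag{4}$$

**Step 2: a good assignment of types.** Fix $z$ and a $k$-dense reward $u$. Put $N_0=1$, and for $1\le i\le h-1$ let
$$A_i=B(u,\theta_i/2),\quad D_i=B(u,\Lambda\theta_i),\quad N_i=|D_i|,\quad K_i=N_i/|A_i|.$$
By density,
$$N_i\ge|A_i|\ge\frac{\kappa^i}{2^Z\Lambda}\ge2h.\tag{5}$$
Condition on $N_i\le2^{e_i}<2N_i$ for all $1\le i\le h-2$. This event has probability at least $(\log n+2)^{-h}$, and it gives
$$\frac1{8hN_i}\le\sigma_i\le\frac1{4hN_i}.$$

Consider sequences of distinct rewards $x_0,x_1,\dots,x_{h-1}$ with $x_0=u$ and $x_i\in A_i$ for $i\ge1$. By (5) there are at least $\prod_{i=1}^{h-1}(|A_i|/2)$ of them. Call such a sequence a *ladder* if

- each $x_i$ has type $i$, and
- for $i\ge1$, no other reward in $D_i$ has type $i$.

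We have $\sum_i\sigma_i\le\sum_iN_i\sigma_i\le1/4$. A given sequence is therefore a ladder with probability at least
$$\frac1n\cdot\frac34\cdot\prod_{i=1}^{h-2}\sigma_i\cdot\frac34.$$
The four factors account for $s_1=x_{h-1}$, the type of $u$, the types of the other $x_i$, and uniqueness. At most one sequence is a ladder, so a ladder exists with probability at least
$$c_h\,\frac{N_{h-1}}{n\,K_1\cdots K_{h-1}},\tag{6}$$
where $c_h>0$ depends only on $h$.

Condition on a particular ladder. The types of the other rewards remain independent, and each is conditioned on an event of probability at least $3/4$. The children of $x_i$ lie in $D_i$. For $i\ge2$, their expected number is thus at most
$$1+2\sigma_{i-1}N_i\le2N_i/N_{i-1}.$$
For $i=1$, their number is at most $N_1=N_1/N_0$. By Markov's inequality and a union bound, with probability at least $1/2$ every $x_i$ with $i\ge1$ has at most $4hN_i/N_{i-1}$ children. Fix types with this property.

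**Step 3: descending the ladder.** Let $p_i$ be the probability that an $i$-phase starting at $x_i$ visits $u$, with $p_0=1$.

By (4), a round that starts at $x_i$ ends at a reward of type $i$ in $D_i$. This reward must be $x_i$, so the rounds of the phase are independent and identically distributed.

The reward $x_{i-1}$ is a child of $x_i$. Each round therefore visits $u$ with probability at least $p_{i-1}N_{i-1}/(4hN_i)$. The phase has at least $\kappa$ rounds with probability at least $(1-1/\kappa)^\kappa\ge1/4$, independently of what happens inside them. By (3),
$$N_ip_i\ge\frac1{32h}\min\{N_i,\ \kappa N_{i-1}p_{i-1}\}.$$
Together with (5), induction gives
$$N_{h-1}p_{h-1}\ge\frac{\kappa^{h-1}}{(32h)^{h-1}\,2^Z\Lambda}.$$

Combine this with (6) and the other events of Step 2. Given $z$, the truncated walk collects $u$ by time $d(s_0,u)+2$ with probability at least
$$\frac{\kappa^{h-1}\,n^{-1-o(1)}}{K_1\cdots K_{h-1}}.$$

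Now apply Lemma 2 with $w=\lceil\log(2\Lambda)\rceil=O(\log\log n)$. By Jensen's inequality,
$$\mathbb E_z\big[(K_1\cdots K_{h-1})^{-1}\big]\ge2^{-wh\sqrt{\log n}}=n^{-o(1)}.$$
The coupling error $n^{-2}$ is negligible against $\kappa^{h-1}n^{-1-o(1)}$. Summing over the dense rewards gives
$$\mathrm{TW}\ge W_k\,\kappa^{h-1}n^{-1-o(1)}.$$
Lemma 1 now completes the proof, as in Theorem 5. ∎
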